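# Ordered Confounder Selection for Causal Mediation Analysis: Sharp Conditions for Valid Bayesian Inference in High Dimensions

Claude

*Autonomous unpublished manuscript*

## Abstract

Bayesian methods for confounder selection link variable selection across the exposure, mediator and outcome models. We study when the resulting credible intervals for natural direct and indirect effects are valid. In a mediation model with constant effects and nonparametric confounding, we assign a complexity to each of the three nuisance functions. A prior that shares one selected set satisfies an efficient Bernstein–von Mises theorem when all three complexities are $o(\sqrt N)$. A prior that nests the sets in causal order needs this only for the exposure and the mediator. If feedback is also cut, any two of the three suffice, and the remaining function need only be consistently estimable. These results allow arbitrary covariate designs, $P\gg N$ and arbitrarily weak confounders. No procedure can relax the two-of-three condition, up to a factor $\sqrt{\log N}$ for the exposure. We also show that feedback can destroy root-$N$ contraction in a correctly specified randomized trial with no confounding.

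## 1 Introduction

Mediation analysis must control confounding on three pathways: exposure–mediator, exposure–outcome and mediator–outcome. When there are many candidate covariates, the controls have to be chosen from the data. Kim and Kim [2026] do this with one selection prior shared by three tree ensembles. Their theory concerns consistency, and it assumes that every relevant covariate has a signal bounded away from zero. It does not address interval estimates, and their simulations give indirect-effect coverage between 0.59 and 0.90.

Consistent selection cannot settle this question, because a confounder can be too weak to select and still matter for inference. We ask instead how the three selections should be linked so that the posterior is valid even when the selected set is wrong. There are four contributions.

(*A complexity criterion*). We define complexities $k_A,k_M,k_Y$ for the three nuisance functions. They are of order at most $s\log(PN)$ for an $s$-sparse regression, and they also cover forests and smooth functions.

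(*Valid posteriors*). Theorem 5.1 proves a Bernstein–von Mises theorem for three posteriors. It requires that all three functions be consistently estimable, together with the following condition.

| Posterior | Link between the selections | Must be $o(\sqrt N)$ |
|---|---|---|
| Shared | one common set | $\max(k_A,k_M,k_Y)$ |
| Nested | later equations inherit earlier sets | $\max(k_A,k_M)$ |
| Cut | nested, without feedback | $\operatorname{median}(k_A,k_M,k_Y)$ |

(*The cost of feedback*). Theorem 5.3 shows that none of the restrictions on $k_M$ and $k_Y$ in the first two rows can be relaxed.

(*Optimality*). Theorem 5.4 shows that the last row is the limit for all procedures.

**Related work.** Nested inclusion and its two-stage version go back to Wang et al. [2012]. Shared tree priors are due to Kim et al. [2023], and Hahn et al. [2020] pass the propensity score to the outcome model. Zigler et al. [2013] show that feedback is harmful when the outcome model is misspecified. In Theorem 5.3 every model is correct.

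The closest Bernstein–von Mises theorems concern the partially linear model. Walker [2023] needs both nuisance functions to contract faster than $N^{-1/4}$, and DiTraglia and Liu [2025] need $P\ll\sqrt N$. For average treatment effects, Ray and van der Vaart [2020] place Donsker-type conditions on the outcome regression. Breunig et al. [2025] and Yiu et al. [2025] reach product-rate conditions by correcting the posterior, and Zhang and Daniels [2026] apply such corrections to mediation. Our nested posterior is an ordinary posterior, with no plug-in estimate or correction, and it needs no rate for the outcome function.

Frequentist estimators that need only one simple nuisance function are known for a single regression coefficient [Javanmard and Montanari, 2018; Bradic et al., 2019]. The most general result we know is Gu [2026]. It calibrates weights by moment constraints, splits the sample, and chooses between two estimators according to which function is easier. We show that Bayesian selection produces the required balance itself, without splitting and without knowing which functions are simple. The two-of-three pattern is a root-$N$ counterpart of the triple robustness of Tchetgen Tchetgen and Shpitser [2012].

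The proofs borrow oracle inequalities for exponential weights [Leung and Barron, 2006] and the principle that a stable randomized selection cannot overfit [Dwork et al., 2015]. Theorem 5.4 adapts the mixture method of Cai and Guo [2017].

## 2 Notation and estimands

We condition on the covariates $\boldsymbol X_1,\dots,\boldsymbol X_N\in\mathbb R^P$, which are arbitrary. A function of the covariates is identified with its vector of values in $\mathbb R^N$. The norm $\|\cdot\|$ is the unnormalized Euclidean norm. For a subspace $V$, $H_V$ is the orthogonal projection onto $V$, and $Q_V=\mathrm{Id}-H_V$.

The model is
$$
A=\pi+\varepsilon_A,\qquad M=\tau_MA+\mu_M+\varepsilon_M,\qquad Y=\tau_YA+\tau_Y'M+\mu_Y+\varepsilon_Y. \tag{1}
$$
Here $A_i\sim\mathrm{Bernoulli}(\pi_i)$, $\varepsilon_{Mi}\sim\mathcal N(0,\sigma_M^2)$ and $\varepsilon_{Yi}\sim\mathcal N(0,\sigma_Y^2)$ are all independent. This is the model of Kim and Kim [2026] with constant modifiers.

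Under sequential ignorability [Imai et al., 2010], the natural direct effect is $\delta=\tau_Y$ and the natural indirect effect is $\zeta=\tau_M\tau_Y'$. Write $\theta=(\tau_M,\tau_Y,\tau_Y')$. A subscript $0$ marks the true value of a scalar parameter or of $\theta$. Outside the description of the prior, $\pi,\mu_M,\mu_Y$ denote the true functions.

**Assumption 1.** For a fixed $c\in(0,1/4]$, we have $c\le\pi_i\le1-c$, $\ \|\mu_M\|^2,\|\mu_Y\|^2\le N/c$, $\ \theta_0\in[-1/c,1/c]^3$ and $\sigma_{M0},\sigma_{Y0}\in[c,1/c]$.

## 3 A complexity criterion for mediation

A *dictionary* is a finite set $\mathcal D\subset\mathbb R^N$ of candidate adjustment columns, built without the responses. Each column has a cost $\ell(\phi)\ge\log N$, and $\sum_{\phi}e^{-\ell(\phi)}\le1$. For $S\subset\mathcal D$, put $V_S=\operatorname{span}S$ and $\ell(S)=\sum_{\phi\in S}\ell(\phi)$. Then $\sum_Se^{-\ell(S)}\le e$. A nonempty subset $\mathcal P\subset\mathcal D\cap[c,1-c]^N$ lists the candidate propensity scores.

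**Assumption 2.** Either $\mathcal P$ has one element, or $\mathcal D$ contains the $N$ coordinate vectors, each with cost at most $2\log N$.

The *estimation complexities* are
$$
K(\pi)=\min_{p\in\mathcal P}\{\ell(p)+\|\pi-p\|^2\},\qquad K(\mu)=\min_S\{\ell(S)+\|Q_{V_S}\mu\|^2\}.
$$
Let $K$ be the largest of $K(\pi),K(\mu_M),K(\mu_Y)$. The ratio $K/N$ is the usual oracle bound on mean squared error, so $K=o(N)$ asks only for consistency.

**Definition 3.1 (Adjustment complexity).** For $f\in\{\pi,\mu_M,\mu_Y\}$, let $k(f)$ be the infimum of
$$
\ell(S_0)+\Big(\|g\|+\sum_{i\ge1}\|f_i\|\Big)^2+\sum_{i\ge1}\|f_i\|\sqrt{\ell(S_i)}+\|g\|\sqrt K \tag{2}
$$
over finite decompositions $f=f_0+f_1+\dots+g$ with $f_i\in V_{S_i}$. For $f=\pi$ we require $f_0\in\mathcal P$ and $S_0=\{f_0\}$. Set
$$
k_A=k(\pi)\sqrt{\log N},\qquad k_M=k(\mu_M),\qquad k_Y=k(\mu_Y).
$$

The third term of (2) is a chaining sum. We always have
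$$
K(f)\le k(f)\le K(f)+\sqrt{K(f)K}. \tag{3}
$$
Three examples show the scale. Their dictionaries can be merged by adding a constant to the costs.

* *Sparse regression.* Give each covariate cost $\log(4PN)$. An $s$-sparse linear function has $k\le s\log(4PN)$, whatever the design and the coefficients.
* *Forests.* Give the indicator of a tree node with $j$ splitting rules cost $j\log(8PN)$, and let the covariates lie in $[0,1]$. For a sum of boundedly many univariate Lipschitz functions, dyadic increments give $k\lesssim N^{1/3}\log^{2/3}(PN)$. Every fixed continuous function of finitely many covariates has $K(f)=o(N)$ if $\log P=o(N)$.
* *Smooth functions.* Take as columns the points of $2^{-i}$-nets of a $\beta$-Hölder ball on $[0,1]^q$, over all choices of $q$ covariates. They cost $O(2^{iq/\beta}+\log(PN))$. For $\beta>q/2$, differences of successive net points give $k\lesssim N^{q/(2\beta+q)}+\log(PN)$. Clipped net points serve for $\pi$.

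## 4 Linked priors for confounder selection

A *structure* is $\xi=(p,S_A,S_M,S_Y,\sigma_M,\sigma_Y)$ with $p\in\mathcal P$. It defines the adjustment spaces
$$
V_A=\operatorname{span}(p)+V_{S_A},\qquad V_M=V_A+V_{S_M},\qquad V_Y=V_M+V_{S_Y}.
$$
Given $\xi$, the exposure has success probabilities $p$, with likelihood $\mathcal L_A(p)$. The prognostic vectors have independent priors $\mathcal N(0,(N^2-1)\sigma_j^2H_{V_j})$ for $j=M,Y$. The coordinates of $\theta$ and the two standard deviations are independent a priori. They have fixed continuous positive densities on $[-2/c,2/c]$ and $[c/2,2/c]$, respectively. Fix a constant $\lambda>0$.

**Nested posterior.** Set $S_A=\emptyset$, give the remaining sets prior weight
$$
\exp\{-3\lambda\ell(p)-2\lambda\ell(S_M)-\lambda\ell(S_Y)\}, \tag{4}
$$
and apply Bayes' rule. A column is thus charged once for each equation that uses it.

**Shared posterior.** Do the same with $S_Y=\emptyset$. The mediator and outcome equations then use one common set, which contains $p$.

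**Cut posterior.** Use the weights (4), but sample in causal order.

1. Draw $p$ from its posterior given $A$ alone. With $J=\sqrt{N/\log N}$, let $S_A$ minimize
$$
\|Q_{\operatorname{span}(p)+V_S}A\|^2+\lambda\ell(S)+J\,\mathbf 1\{S\ne\emptyset\}. \tag{5}
$$
This balance check adds columns only when $p$ leaves a large imbalance.
2. Draw $(S_M,\sigma_M,\tau_M)$ from the posterior of the mediator equation given $V_A$.
3. Draw $(S_Y,\sigma_Y,\tau_Y,\tau_Y')$ from the posterior of the outcome equation given $V_M$.

## 5 Theoretical properties

Let $\bar v=N^{-1}\sum_i\pi_i(1-\pi_i)$, and define
$$
D=\frac1{\sqrt N}\Big(\frac{\varepsilon_A\cdot\varepsilon_M}{\sigma_{M0}^2},\ \frac{\varepsilon_A\cdot\varepsilon_Y}{\sigma_{Y0}^2},\ \frac{(\tau_{M0}\varepsilon_A+\varepsilon_M)\cdot\varepsilon_Y}{\sigma_{Y0}^2}\Big),\qquad \mathcal I=\operatorname{Cov}(D).
$$
These are the efficient score and information when the prognostic functions are unrestricted [Chamberlain, 1992]. The eigenvalues of $\mathcal I$ are bounded away from zero and infinity. By Lyapunov's theorem, $\mathcal I^{-1/2}D$ is asymptotically standard normal.

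Throughout, $\lambda\ge\lambda_0$ is fixed, where $\lambda_0$ depends only on $c$. Limits are taken along arbitrary sequences of designs, dictionaries and parameters, so the positive results are uniform.

**Theorem 5.1 (Bernstein–von Mises theorem after confounder selection).** *Suppose Assumptions 1 and 2 hold and $K=o(N)$. Suppose also that one of the following holds:*

*(a) $\Pi$ is the shared posterior and $\max(k_A,k_M,k_Y)=o(\sqrt N)$;*

*(b) $\Pi$ is the nested posterior and $\max(k_A,k_M)=o(\sqrt N)$;*

*(c) $\Pi$ is the cut posterior and $\operatorname{median}(k_A,k_M,k_Y)=o(\sqrt N)$.*

*Then*
$$
\big\|\Pi\big(\sqrt N(\theta-\theta_0)\in\cdot\mid A,M,Y\big)-\mathcal N(\mathcal I^{-1}D,\mathcal I^{-1})\big\|_{TV}\xrightarrow{P}0 .
$$

*Proof.* See Appendix A. □

**Corollary 5.2 (Coverage for natural effects).** *Under the conditions of Theorem 5.1, equal-tailed credible intervals for $\delta$ have asymptotically nominal coverage. So do those for $\zeta$, if $(\tau_{M0},\tau_{Y0}')$ stays bounded away from the origin. The asymptotic variances, multiplied by $N$, are respectively*
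$$
\sigma_{Y0}^2\Big(\frac1{\bar v}+\frac{\tau_{M0}^2}{\sigma_{M0}^2}\Big)\qquad\text{and}\qquad\frac{\tau_{Y0}'^2\sigma_{M0}^2}{\bar v}+\frac{\tau_{M0}^2\sigma_{Y0}^2}{\sigma_{M0}^2}.
$$

*Proof.* Apply the delta method to the posterior and to its center $\theta_0+\mathcal I^{-1}D/\sqrt N$. Both have asymptotic covariance $\mathcal I^{-1}/N$, and the gradients of $\delta$ and $\zeta$ are bounded away from zero. □

**Theorem 5.3 (Feedback destroys root-$N$ contraction).** *Let $\sqrt N\ll L\ll N$. There are configurations satisfying Assumptions 1 and 2 with $\log|\mathcal D|\le L$, known randomization $\pi\equiv1/2$, $\mu_Y=0$ and $k_M\le2L$, in which both the shared and the nested posterior satisfy*
$$
\Pi(|\zeta-\zeta_0|\le r_N\mid A,M,Y)\xrightarrow{P}0
$$
*for any prescribed $r_N=o(L/N)$. For the shared posterior the same holds with $\mu_M=0$ and $k_Y\le2L$. In each of these configurations, Theorem 5.1(c) applies to the cut posterior.*

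**Theorem 5.4 (Two simple functions are necessary).** *Let $\sqrt N\ll L\ll N/\log N$, and choose any two of $\pi,\mu_M,\mu_Y$. Consider all configurations satisfying Assumptions 1 and 2 in which these two have $k(f)\le2L$ and the third has $k(f)\le\log N$. Over this class,*
$$
\liminf_N\ \inf_{\hat\delta,\hat\zeta}\ \sup\ \Pr\Big(|\hat\delta-\delta_0|+|\hat\zeta-\zeta_0|\ge\frac L{24N}\Big)\ge\frac12 .
$$

*Proofs.* See Appendix B. □

**Remark 5.5.** By (3), the usual product-rate conditions $K(f)K(f')=o(N)$ on the three pathways imply condition (c), apart from the logarithm in $k_A$. The converse fails. For example, if $\mu_M$ and $\mu_Y$ are sparse with $s\log(PN)=o(\sqrt N)$, the propensity score may be learned arbitrarily slowly.

## 6 Limitations and future directions

The results assume constant effects and Gaussian mediator and outcome errors. Our priors link selected sets directly, so they do not cover the softer Dirichlet link of Kim and Kim [2026]. The theorems concern exact posteriors and the exact minimizer in (5), and give no bound on computing time.

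Three points about sharpness remain open. The first is whether the factor $\sqrt{\log N}$ in $k_A$ can be removed. The second is whether the condition on $k_A$ is necessary in (a) and (b). The third is whether the failure in Theorem 5.3 occurs with polynomially many columns.

## Appendix A: Proof of Theorem 5.1

The proof rests on two facts. First, the residual of a selected regression is nearly orthogonal to every inexpensive direction, since otherwise that direction would have been added. Second, moving an earlier equation's noise along such a residual barely changes that equation's selection.

### A.1 Setup

Constants $C$ depend only on $c$. Constants $C'$ may also depend on $\lambda$. Both may change from line to line. We write "whp" for "with probability tending to one", and $H_j,Q_j$ for $H_{V_j},Q_{V_j}$. Put
$$
d=p-\pi,\qquad t=\theta-\theta_0,\qquad R_j=\mu_j+\varepsilon_j,
$$
$$
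m_M=\mu_M-t_1A,\qquad m_Y=\mu_Y-t_2A-t_3M.
$$
Let $\ell(\xi)$ be the total cost of $p,S_A,S_M,S_Y$.

Integrating out the prognostic vector of equation $j\in\{M,Y\}$ gives the likelihood
$$
\sigma_j^{-N}N^{-\dim V_j}\exp\{-\|Q_j(m_j+\varepsilon_j)\|^2/2\sigma_j^2\}, \tag{6}
$$
times $\exp\{-\|H_j(m_j+\varepsilon_j)\|^2/(2N^2\sigma_j^2)\}$. Whp, $\|M\|^2,\|Y\|^2\le CN$, so this last factor is $1+O(1/N)$ uniformly. Dropping it changes each posterior by $O(1/N)$ in total variation, and we use (6) from now on. Adding a set $T$ of columns multiplies $N^{-\dim V_j}$ by a factor in $[e^{-\ell(T)},1]$.

Let $\Pi_0$ be the same procedure with $\theta$ fixed at $\theta_0$. Let $\mathbb P$ and $\mathbb P_0$ be the joint laws of the data and a draw from $\Pi$ and $\Pi_0$, respectively.

Passing to subsequences, we designate some equations as *simple*: all three in (a), $A$ and $M$ in (b), and two with the smallest complexities in (c). Choose $\kappa$ such that $J\le\kappa=o(\sqrt N)$ and $k_j=o(\kappa)$ for each simple $j$. For each simple function, fix a decomposition whose value in (2) is $o(\kappa)$.

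Let $B=\max(\kappa,\omega K)$. Here $\omega\to\infty$ so slowly that $B=o(N)$ and $\|g\|\sqrt B\le\kappa$ for the remainders $g$ of these decompositions.

**Lemma A.1.** *Let $\varepsilon$ be one of the three error vectors. Let $W\subset W'$ be subspaces independent of $\varepsilon$, with $\dim W'\le\dim W+3$. With probability at least $1-e/N$,*
$$
\|(H_{W'+V_T}-H_W)\varepsilon\|^2\le C\{\ell(T)+\log N\}\quad\text{for all }T\subset\mathcal D. \tag{7}
$$

*Proof.* Suppose $\varepsilon$ has independent centered coordinates with sub-Gaussian variance proxy $s^2$, and $H$ is a projection of rank $r$. Then $\Pr\{\|H\varepsilon\|^2>s^2(2r+3x)\}\le e^{-x}$ [Hsu et al., 2012]. Use $r\le|T|+3$ and $x=\ell(T)+\log N$, and sum over $T$. □

### A.2 Concentration

Let $\mathcal G$ be the event, concerning the data and $\xi$, that the following hold. Here $\eta\to0$ sufficiently slowly.

* **(G1)** Each of $\ell(\xi)$, $\|d\|^2$, $\|Q_M\mu_M\|^2$, $\|Q_Y\mu_Y\|^2$ is at most $B$, and $|\sigma_j-\sigma_{j0}|\le\eta$.
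* **(G2)** If $A$ is simple, then $S_A=\emptyset$ and $\ell(p)+\|d\|^2\le\kappa/\sqrt{\log N}$. If $j\in\{M,Y\}$ is simple, then $\ell(S_j)+\|Q_j\mu_j\|^2\le\kappa$.
* **(G3)** Each error satisfies (7) with $W=W'=\{0\}$, and $|\varepsilon\cdot g|\le\kappa$ for each fixed remainder $g$. The Gram matrix of the errors, divided by $N$, is within $\eta$ of its mean. In case (c), (7) also holds with $W'=W$ for $(\varepsilon,W)=(\varepsilon_M,V_A),(\varepsilon_Y,V_A),(\varepsilon_Y,V_M)$.

**Lemma A.2.** *Under both $\mathbb P$ and $\mathbb P_0$, whp $\mathcal G$ holds and $N|t|^2\le B$.*

*Proof.* Condition (G3) follows from Lemma A.1 and Chebyshev's inequality. In case (c), each inherited space is independent of the later errors.

*Step 1: likelihood bounds.* Let $u=\operatorname{logit}p-\operatorname{logit}\pi$. The exposure log likelihood ratio equals $\varepsilon_A\cdot u$ minus a Kullback–Leibler divergence lying in $[2\|d\|^2,C\|d\|^2]$. By Hoeffding's inequality, whp $|\varepsilon_A\cdot u|\le C\|d\|\sqrt{\ell(p)}$ for all $p$. Hence
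$$
-C\{\|d\|^2+\ell(p)\}\le\log\frac{\mathcal L_A(p)}{\mathcal L_A(\pi)}\le-\|d\|^2+C\ell(p). \tag{8}
$$

For $j\in\{M,Y\}$, write $V_j=W+V_T$. In (a) and (b) take $W=\{0\}$. In (c) take $W$ to be the inherited space and $T=S_j$. Then
$$
\|Q_j(m_j+\varepsilon_j)\|^2-\|Q_W\varepsilon_j\|^2=\|Q_jm_j\|^2+2\varepsilon_j\cdot Q_jm_j-\|(H_j-H_W)\varepsilon_j\|^2 .
$$
Apply (7), with $W'$ obtained by adjoining to $W$ the vectors that make up $m_j$. Whp, for all $T$ and $t$, the last display lies between
$$
\tfrac12\|Q_jm_j\|^2-C\{\ell(T)+\log N\}\quad\text{and}\quad2\|Q_jm_j\|^2+C\{\ell(T)+\log N\}. \tag{9}
$$

*Step 2: oracle bounds.* Let $p^*,S_M^*,S_Y^*$ attain the estimation complexities, and condition on the standard deviations. Put $E=\|d\|^2+\|Q_Mm_M\|^2+\|Q_Ym_Y\|^2$.

In (a) and (b), remove the common factors in (8) and (9). The posterior weight, relative to the prior of $t$, is then at most
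$$
\exp\{-(\lambda-C)\ell(\xi)-E/C+C\log N\}.
$$
The normalizing constant is at least $e^{-C'K}$. To see this, restrict to $|t|\le1/N$ and the starred sets, using $S_M^*\cup S_Y^*$ in case (a). For $\lambda\ge C+2$, summing over structures gives $\ell(\xi)+E\le C'K$ whp.

In (c), the same calculation applies to each stage separately. It gives, whp,
$$
\ell(p)+\|d\|^2\le C'K(\pi),\qquad\ell(S_j)+\|Q_jm_j\|^2\le C'\{K(\mu_j)+\log N\}. \tag{10}
$$
If $S_A\ne\emptyset$, comparison with $\emptyset$ in (5) gives
$$
\lambda\ell(S_A)+J\le\|H_A(A-p)\|^2\le2\|d\|^2+C\{\ell(S_A)+\ell(p)\}.
$$
So whp either $S_A=\emptyset$ or $\ell(S_A)+J\le C'K(\pi)$. If $A$ is simple, then $K(\pi)=o(J)$, and therefore $S_A=\emptyset$ whp.

*Step 3: sharper bounds under feedback.* In (a) and (b), map $(p,S_M)$ to $(p^*,S_M\cup\{p\})$. For fixed $p$ this map is at most two-to-one. It enlarges each of $V_M,V_Y$ by at most one dimension, so neither residual sum of squares increases. By (4) and (8), the posterior probability of $p$ is at most
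$$
2\exp\{-(\lambda-C)\ell(p)-\|d\|^2+C'K(\pi)\}.
$$
Summing over $p$ gives the first bound in (10).

In (b), next map $(S_M,S_Y)$ to $(S_M^*,S_Y\cup S_M)$, and replace $t_1$ by a value in $[-1/N,1/N]$. For fixed $S_M$, the map of sets is at most $2^{|S_M|}\le e^{\ell(S_M)}$-to-one. It enlarges $V_Y$ by at most $|S_M^*|$ dimensions, and the outcome likelihood does not involve $t_1$. By (4) and (9), the density of $(S_M,t_1)$ given $p$, relative to the prior of $t_1$, is at most
$$
\exp\big[-(\lambda-C)\ell(S_M)-\|Q_Mm_M\|^2/C+C'\{K(\mu_M)+\ell(p)\}\big].
$$
Thus $\ell(S_M)+\|Q_Mm_M\|^2=o(\kappa)$ whp. In (a), the corresponding bounds follow from Step 2, since $K=o(\kappa)$.

*Step 4: removing $t$.* Let $V'=V_Y+\operatorname{span}(\pi,\mu_M,\mu_Y)$. By (7), each error has $\|H_{V'}\varepsilon\|^2=o(N)$ whenever $\ell(\xi)=o(N)$. Also
$$
Q_{V'}m_M=-t_1Q_{V'}\varepsilon_A,\qquad Q_{V'}m_Y=-Q_{V'}\{t_2\varepsilon_A+t_3(\tau_{M0}\varepsilon_A+\varepsilon_M)\}.
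$$
The Gram condition in (G3) therefore gives
$$
Nt_1^2\le C\|Q_Mm_M\|^2,\qquad N(t_2^2+t_3^2)\le C\|Q_Ym_Y\|^2,\qquad\|Q_j\mu_j\|\le C\|Q_jm_j\|. \tag{11}
$$
The last bound follows from the first two and $\|A\|^2,\|M\|^2\le CN$.

Finally, $\|Q_j(m_j+\varepsilon_j)\|^2/N=\sigma_{j0}^2+o(1)$. By (6), the conditional posterior of $\sigma_j$ concentrates at $\sigma_{j0}$. This proves (G1) and (G2). □

### A.3 Selection produces balance

Define the residuals $\rho_A=Q_AA$, $\rho_M=Q_MR_M$ and $\rho_Y=Q_YR_Y$. On $\mathcal G$, each satisfies $\|\rho_j-\varepsilon_j\|^2\le CB$.

Call a vector $r$ *$y$-balanced over $W$* if
$$
\|H_{W+V_T}r\|^2\le C'\{\ell(T)+y\}\quad\text{for all }T\subset\mathcal D.
$$
When $W=\{0\}$ we just say *$y$-balanced*. Balance over any $W$ implies this. On $\mathcal G$, each error is $\kappa$-balanced.

**Lemma A.3.** *In case (c), $\rho_A$ is $J$-balanced over $V_A$. Now let $j=Y$ in case (b), or $j\in\{M,Y\}$ in case (c). For $x\ge1$, $\rho_j$ is $x$-balanced over $V_j$ with $\mathbb P_0$-probability at least $1-e^{1-x}$.*

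*Proof.* For the first claim, compare $S_A$ with $S_A\cup T$ in (5).

For the second, condition on the data, the earlier sets and the standard deviations of equations up to $j$. The map $S_j\mapsto S_j\cup T$ is at most $e^{\ell(T)}$-to-one. It multiplies the posterior weight by at least
$$
\exp\{\|H_{V_j+V_T}\rho_j\|^2/2\sigma_j^2-(2\lambda+1)\ell(T)\}.
$$
For large $C'$, the inequality for $T$ therefore fails with probability at most $e^{-\ell(T)-x}$. Sum over $T$. □

**Lemma A.4.** *Let $f$ be simple, with fixed remainder $g$, and let $r$ be $y$-balanced over $W$, where $y\ge\kappa$. Suppose $\|r-\varepsilon\|^2\le CB$ for some vector $\varepsilon$ with $|\varepsilon\cdot g|\le\kappa$; the choice $\varepsilon=0$ is allowed. If $v\in W+V_S$ and $\ell(S)+\|f-v\|^2\le C\kappa$, then*
$$
|r\cdot(f-v)|\le C'y .
$$

*Proof.* Write $f-v=(f_0-v)+\sum_{i\ge1}f_i+g$. The first term lies in $W+V_{S\cup S_0}$ and has norm at most $C\sqrt\kappa$, so it contributes at most $C'y$. The sum contributes at most
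$$
C'\sum_{i\ge1}\|f_i\|\big(\sqrt{\ell(S_i)}+\sqrt y\big)\le C'y.
$$
Finally, $|r\cdot g|\le\kappa+C\sqrt B\|g\|\le C\kappa$. □

### A.4 The three pathway remainders

Put $R_A=A$. For $(a,j)\in\{(A,M),(A,Y),(M,Y)\}$, define
$$
\Delta_{aj}=R_a\cdot Q_jR_j-\varepsilon_a\cdot\varepsilon_j.
$$

**Proposition A.5.** *For each pathway and all $x\ge1$,*
$$
\mathbb P_0\big(\mathcal G,\ |\Delta_{aj}|>C'(\kappa+x+\sqrt{Bx})\big)\le Ce^{-x}. \tag{12}
$$

*Proof.* Put $y=\kappa+x$ and $w=\rho_j-\varepsilon_j=Q_j\mu_j-H_j\varepsilon_j$. Let $(f,v)=(\pi,p)$ if $a=A$, and $(f,v)=(\mu_M,H_M\mu_M)$ if $a=M$. Since $v\in V_j$,
$$
\Delta_{aj}=\rho_j\cdot(f-v)+\varepsilon_a\cdot w. \tag{13}
$$
The table shows which case below handles each pathway.

| Posterior and simple equations | $A$–$M$ | $A$–$Y$ | $M$–$Y$ |
|---|---|---|---|
| shared | 1 | 1 | 1 |
| nested | 1 | 3 | 4 |
| cut, $\{A,M\}$ | 3 | 3 | 4 |
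| cut, $\{A,Y\}$ | 3 | 3 | 2 |
| cut, $\{M,Y\}$ | 2 | 2 | 2 |

**Case 1: both equations are simple and $V_j$ has cost at most $2\kappa$.** Here $\|w\|^2\le C\kappa$, so $\rho_j$ is $\kappa$-balanced. Lemma A.4 bounds both $\rho_j\cdot(f-v)$ and $\varepsilon_a\cdot Q_j\mu_j$ by $C'\kappa$. By (7), $|\varepsilon_a\cdot H_j\varepsilon_j|\le C\kappa$.

**Case 2: the later equations are simple and there is no feedback.** Here $V_j=V_a+V_S$ with $\ell(S)\le2\kappa$. Since $Q_jR_j\perp V_a$,
$$
\Delta_{aj}=\rho_a\cdot Q_j\mu_j-\rho_a\cdot(H_j-H_a)\varepsilon_j+(\rho_a-\varepsilon_a)\cdot\varepsilon_j .
$$
By Lemma A.3, $\rho_a$ is $y$-balanced over $V_a$, except with probability $e^{1-x}$. The first term is then at most $C'y$ in absolute value, by Lemma A.4. The second is at most $\|H_j\rho_a\|\,\|(H_j-H_a)\varepsilon_j\|\le C'y$, by (G3). The vector $\rho_a-\varepsilon_a$ is independent of $\varepsilon_j$. So the third term is conditionally centered Gaussian, with variance at most $CB$ on $\mathcal G$.

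**Common reduction for Cases 3 and 4.** Except with probability $e^{1-x}$, both $\rho_j$ and $w$ are $y$-balanced on $\mathcal G$. Lemma A.4 then bounds the first term of (13) by $C'y$. It remains to bound $Z=\varepsilon_a\cdot w$.

Since $A$ is simple, $S_A=\emptyset$ on $\mathcal G$. We may therefore analyze the procedure in which $S_A$ is always empty. Condition on the two errors other than $\varepsilon_a$. For the cut posterior with $a=M$, condition also on $p$.

Under $\Pi_0$, each likelihood depends on the data only through its own error vector. The law of $\xi$ therefore has a density proportional to
$$
\mathcal L_A(p)\quad(a=A),\qquad\exp\{-\|Q_M(\mu_M+\varepsilon_M)\|^2/2\sigma_M^2\}\quad(a=M),
$$
with respect to a measure $\nu$ that does not depend on $\varepsilon_a$. The vector $w=w(\xi)$ does not depend on $\varepsilon_a$ either.

Let $\Gamma$ be the set of $\xi$ satisfying all of the following:

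* (G2) holds for equation $a$ and any earlier equation;
* $|\sigma_{M0}^2/\sigma_M^2-1|\le1/4$;
* $\|w\|^2\le CB$ and $w$ is $y$-balanced.

This set does not depend on $\varepsilon_a$, and it contains the draw on the event under consideration. Let $F(\xi\mid\varepsilon_a)$ be the density renormalized on $\Gamma$. It dominates the original density there.

A prime will refer to a second structure $\xi'$. By Lemma A.4,
$$
|w\cdot(f-v')|\le C'y\quad\text{for all }\xi,\xi'\in\Gamma. \tag{14}
$$

**Case 3: $a=A$.** If $|\mathcal P|=1$, then $\xi$ is independent of $A$ and Hoeffding's inequality applies.

Otherwise, balance against the coordinate vectors gives $\sum_{i\in I}w_i^2\le C'(2|I|\log N+y)$ for every index set $I$. Take $I=\{i:w_i^2>4C'\log N\}$. Then
$$
\sum_{i\in I}|w_i|\le\sum_{i\in I}w_i^2\le2C'y.
$$
Setting these coordinates to zero changes $Z$ and the left side of (14) by at most $2C'y$. So we may assume $\|w\|_\infty\le C'\sqrt{\log N}$.

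Fix $\xi\in\Gamma$, and let $\Psi(s)=\mathbb E[F(\xi\mid\varepsilon_A)e^{sZ}]$, where the expectation is over $A$. Let $b_i$ be the change in $\log F$ when $A_i$ goes from $0$ to $1$, with the other coordinates fixed. Tilt the law of $A$ by $Fe^{sZ}$. Under the tilted law, $A_i$ has conditional logit $\operatorname{logit}\pi_i+b_i+sw_i$. Therefore $(\log\Psi)'(s)$ is the tilted expectation of
$$
\sum_iw_i\,\psi_i(b_i+sw_i),\qquad\psi_i(z)=\operatorname{expit}(\operatorname{logit}\pi_i+z)-\pi_i .
$$

Let $\langle\cdot\rangle$ denote the average over $\xi'\sim F(\cdot\mid\varepsilon_A)$. Then
$$
b_i=u_i-\log\langle e^{u_i'}\rangle\ \text{ if }A_i=0,\qquad b_i=u_i+\log\langle e^{-u_i'}\rangle\ \text{ if }A_i=1.
$$
All logits are bounded, and $\pi_i(1-\pi_i)u_i=d_i+O(d_i^2)$. Taylor expansion gives
$$
\psi_i(b_i)=d_i-\langle d_i'\rangle+O(d_i^2+\langle d_i'^2\rangle).
$$
Since $\psi_i$ is $1/4$-Lipschitz, (14) and (G2) yield
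$$
|(\log\Psi)'(s)|\le C'y+C\|w\|_\infty\frac\kappa{\sqrt{\log N}}+\frac{|s|\,\|w\|^2}4\le C'(y+|s|B).
$$
Integrate first in $s$ and then over $\xi$ against $\nu$. This gives
$$
\mathbb E_0[\mathbf 1_\Gamma e^{sZ}]\le\exp\{C'(|s|y+s^2B)\}.
$$
Markov's inequality with $s=\pm\sqrt{x/B}$ proves (12).

**Case 4: $a=M$.** Write $\sigma_0=\sigma_{M0}$ and $\varepsilon=\varepsilon_M$. Let $\mathcal E$ be the event that $\varepsilon$ satisfies (7) with $W=W'=\{0\}$. Fix $\xi\in\Gamma$. On $\mathcal E$, for every $\xi'\in\Gamma$, balance and (14) give
$$
w\cdot Q_M'(\mu_M+\varepsilon)=Z+w\cdot Q_M'\mu_M-(H_M'w)\cdot(H_M'\varepsilon)=Z+O(y).
$$
Replacing $\varepsilon$ by $\varepsilon-sw$ therefore changes the log weight of each $\xi'$ by $sZ/\sigma_0^2$, up to an error of at most
$$
|sZ|/4\sigma_0^2+C'(|s|y+s^2B).
$$
The common term cancels on normalization, so
$$
F(\xi\mid\varepsilon)\le F(\xi\mid\varepsilon-sw)\exp\{|sZ|/2\sigma_0^2+C'(|s|y+s^2B)\}.
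$$
Multiply by $\mathbf 1\{\mathcal E,\,sZ\ge0\}e^{sZ/2\sigma_0^2}$. The Gaussian shift formula gives
$$
\mathbb E[F(\xi\mid\varepsilon-sw)e^{sZ/\sigma_0^2}]=e^{s^2\|w\|^2/2\sigma_0^2}\,\mathbb E F(\xi\mid\varepsilon).
$$
Integrating over $\xi$, we obtain
$$
\mathbb E_0\big[\mathbf 1\{\Gamma,\mathcal E,sZ\ge0\}e^{sZ/2\sigma_0^2}\big]\le\exp\{C'(|s|y+s^2B)\}.
$$
Taking $s=\pm\sqrt{x/B}$ again proves (12). □

For the cut posterior, the bound on $\Delta_{AM}$ used only the conditions of $\mathcal G$ that concern the first two stages.

### A.5 Completion of the proof

**Shared and nested posteriors.** Put $h=\sqrt Nt$, and let $\varpi$ be the prior density of $\theta$. By (6), the posterior of $(\xi,h)$ is proportional to
$$
\Pi_0(d\xi)\,\frac{\varpi(\theta_0+h/\sqrt N)}{\varpi(\theta_0)}\exp\{h\cdot D_\xi-\tfrac12h^\top G_\xi h\}\,dh. \tag{15}
$$
Here
$$
D_\xi=N^{-1/2}\big(A\cdot\rho_M/\sigma_M^2,\ A\cdot\rho_Y/\sigma_Y^2,\ M\cdot\rho_Y/\sigma_Y^2\big).
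$$
The matrix $G_\xi$ is block diagonal. Its blocks are $\|Q_MA\|^2/(N\sigma_M^2)$ and the Gram matrix of $(Q_YA,Q_YM)$ divided by $N\sigma_Y^2$.

On $\mathcal G$, the vectors $Q_MA-\varepsilon_A$, $Q_YA-\varepsilon_A$ and $Q_YR_M-\varepsilon_M$ have squared norm at most $CB=o(N)$. Since $M=\tau_{M0}A+R_M$, we have uniformly on $\mathcal G$
$$
G_\xi=\mathcal I+o(1),\qquad|D_\xi-D|\le o(1)|D|+C\Delta/\sqrt N,\qquad\Delta=\sum|\Delta_{aj}| .
$$

By (12), $\Delta=o_{\mathbb P_0}(\sqrt N)$. Integrating the tail bound (12) also gives
$$
\mathbb E_0[\mathbf 1_{\mathcal G}e^{s\Delta}]\le C'\exp\{C'(s\kappa+s^2B)\}\qquad(0\le s\le1/C').
$$
For $|h|\le\sqrt B$ we may take $s=C|h|/\sqrt N$. The right side is then $C'\exp\{o(1)(|h|+|h|^2)\}$.

Fix $b$ and work on the event $\{|D|\le b\}$. Consider the density in (15) multiplied by $\mathbf 1\{\mathcal G,|h|\le\sqrt B\}$. It has two properties.

* Its $L^2(\mathbb P_0)$ norm is at most $C_be^{-|h|^2/C}$.
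* For each fixed $h$, it differs from $\exp\{h\cdot D-\frac12h^\top\mathcal Ih\}$ by $o_{\mathbb P_0}(1)$.

By uniform integrability and dominated convergence, the difference tends to zero in $L^1(\mathbb P_0\otimes dh)$. The Gaussian expression has integral bounded below. Hence the posterior restricted to $\mathcal G\cap\{|h|\le\sqrt B\}$ approaches
$$
\Pi_0\otimes\mathcal N(\mathcal I^{-1}D,\mathcal I^{-1})
$$
in total variation, in probability. Lemma A.2 removes the restriction. Since $D$ is tight, we may let $b\to\infty$. This proves (a) and (b).

**Cut posterior.** Formula (15) holds for each stage, conditionally on the earlier draws and with the corresponding block of $h$.

Apply the preceding argument to the mediator stage. The joint law of $h_1$ and the structure drawn so far approaches the product of the first normal block and the $\Pi_0$ law of that structure. We may replace it by this product, since applying the outcome-stage kernel cannot increase total variation distance. In particular, Lemma A.2 remains valid after the replacement.

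The outcome-stage kernel does not depend on $h_1$. Apply the argument again, conditionally on the earlier draws, which now follow $\Pi_0$. This gives the second normal block, independent of the first. Since $\mathcal I$ is block diagonal, (c) follows. □

## Appendix B: Proofs of Theorems 5.3 and 5.4

### B.1 Proof of Theorem 5.3

Take $\theta_0=(1,0,0)$, unit variances and $\mathcal P=\{\frac12\mathbf 1\}$, with cost $\log N$. Fix a unit vector $v\perp\mathbf 1$. Let $u_1,\dots,u_m$ be independent and uniform on the unit sphere of $\{\mathbf 1,v\}^\perp$, where $m=\lfloor e^L/4\rfloor$. The other columns of the dictionary are the vectors $v\pm u_l$, each with cost $L$.

Set the nonzero prognostic function equal to $a\sqrt L\,v$, where $a$ is a large constant. It lies in the span of every *matched pair* $\{v+u_l,v-u_l\}$, so its complexity is at most $2L$. Thus $K=o(N)$ and condition (c) holds.

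We prove the claim with probability taken over the $u_l$ as well as the data. Averaging then yields a deterministic sequence of dictionaries. By enlarging $r_N$, we may assume $\sqrt Nr_N\to\infty$.

*Step 1: whp $S_M$ is a matched pair and $S_Y=\emptyset$.* Use (9), omitting common factors. A matched pair has integrated weight at least $e^{-(4\lambda+C)L}$. The structures with $2|S_M|+|S_Y|\ge5$ have total weight at most $e^{-5(\lambda-C)L}$. This is negligible for large $\lambda_0$.

Among the remaining structures, consider those in which $S_M$ is not a matched pair. Then $|S_M|\le2$. Whp,
$$
\max_{l\ne l'}|u_l\cdot u_{l'}|\le C\sqrt{L/N},
$$
and so $\|Q_Mv\|^2\ge1/3-o(1)$. In every case of the theorem, the equation carrying the signal uses the space $V_M$. By (9) and (11), these structures have total weight at most $e^{CL-a^2L/C}$. This is negligible when $a$ is large.

*Step 2: the posterior given a pair.* Let $Q$ project off $\operatorname{span}(\mathbf 1,v,A)$, which has dimension three whp. Put $z=Q\varepsilon_M$, and let $z_\perp$ be the component of $Q\varepsilon_Y$ orthogonal to $z$. Let $(\alpha_l,\beta_l)$ be the coordinates of $Qu_l/\|Qu_l\|$ along the unit vectors in the directions $z$ and $z_\perp$.

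Given the data, these pairs are independent. Their density on the unit disc is a constant of order $N$ times
$$
(1-\alpha^2-\beta^2)^{(N-7)/2}.
$$
In particular $\Pr(\alpha_l^2+\beta_l^2>s)=(1-s)^{(N-5)/2}$. So whp all pairs lie in the disc $\alpha^2+\beta^2\le4L/N$.

Under pair $l$, the product of the two minimized residual sums of squares is the Gram determinant
$$
\|z\|^2\|z_\perp\|^2(1-\alpha_l^2-\beta_l^2).
$$
The least squares estimate of $\tau_Y'$ is
$$
\frac{z\cdot\varepsilon_Y}{\|z\|^2}-\frac{\|z_\perp\|}{\|z\|}\,\frac{\alpha_l\beta_l}{1-\alpha_l^2}=O_P(N^{-1/2})-\{1+o_P(1)\}\alpha_l\beta_l . \tag{16}
$$

By (7), the following hold whp, uniformly in $l$. The least squares estimates tend to $\theta_0$, the residual variances tend to one, and the normalized regressor Gram matrices tend to positive definite limits.

Laplace's method in $(\theta,\sigma_M,\sigma_Y)$ therefore gives two conclusions. Given $l$, $\theta$ is within $O_P(N^{-1/2})$ of its least squares estimate. Also, the posterior probability of pair $l$ is at most
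$$
C'\,W_l\Big/\sum_{l'}W_{l'},\qquad W_l=(1-\alpha_l^2-\beta_l^2)^{-N/2}.
$$

*Step 3: the posterior spreads over the disc.* On the disc, $W_l$ times the density of $(\alpha_l,\beta_l)$ is of exact order $N$. Since $r_N=o(L/N)$, the part of the disc where $|\alpha\beta|\le8r_N$ has area $o(L/N)$. By Markov's inequality, the pairs in that part have total weight $o_P(mL)$.

The pairs with $\alpha_l^2+\beta_l^2\le L/2N$ have total weight with mean of order $mL$. Each has $W_l\le e^{L/2}$, so the variance of this total is $O(mLe^{L/2})=o(m^2L^2)$. Hence $\sum_lW_l\ge mL/C$ whp.

The posterior thus has $|\alpha_l\beta_l|>8r_N$ whp. By (16), it has $|\tau_Y'|>4r_N$ and $\tau_M>1/2$ whp. So $|\zeta|>r_N$, while $\zeta_0=0$. □

### B.2 Proof of Theorem 5.4

For each unit, let $A$ be a fair coin and put $U_A=2A-1$. Let $U_M,U_Y$ be independent standard normals, and set
$$
M=A+U_M,\qquad Y=M+U_Y.
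$$
Let $U$ be the sum of the two variables among $U_A,U_M,U_Y$ that belong to the chosen equations. Put $m=\lfloor e^L/4\rfloor$, $a^2=L/(6N)$ and $b=a/(1+a^2)$.

Under the null hypothesis, the $m$ covariates are standard normal and independent of everything else. Then $\theta=(1,0,1)$. Under alternative $l$, add $aU$ to covariate $l$.

Write $x$ for the value of that covariate. Gaussian conditioning shows that, given the covariates, each alternative follows model (1) with variances $1+o(1)$ and the following parameters.

| Chosen equations | $\pi$ | $\mu_M$ | $\mu_Y$ | $\theta$ |
|---|---|---|---|---|
| $A,M$ | $\operatorname{expit}(2bx)$ | $ab+bx$ | $0$ | $(1-2ab,\,0,\,1)$ |
| $A,Y$ | $\operatorname{expit}(2bx)$ | $0$ | $ab+bx$ | $(1,\,-2ab,\,1)$ |
| $M,Y$ | $1/2$ | $ax/(1+2a^2)$ | $bx$ | $(1,\,ab,\,1-ab)$ |

In each row, $(\delta,\zeta)$ is at $\ell_1$ distance at least $ab\ge L/(12N)$ from its null value.

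Let the dictionary contain:

* the constant $1/2$, with cost $\log N$;
* the coordinate vectors, each with cost $2\log N$;
* each covariate $X_l$ and each $\operatorname{expit}(2bX_l)$ clipped to $[c,1-c]$, each with cost $L$.

Let $\mathcal P$ consist of the constant and the clipped vectors. Since $a^2\log N\to0$, whp the true propensity score is not clipped. So under every hypothesis, the realized configuration belongs whp to the stated class.

Let $\Lambda_l$ be the likelihood ratio of alternative $l$ to the null, for the covariates and responses together. Under the null and given the responses, the $\Lambda_l$ are independent with mean one. Since $\mathbb EU^2=2$ and $a\to0$,
$$
\operatorname{Var}\Big(\frac1m\sum_l\Lambda_l\Big)\le\frac{(\mathbb Ee^{a^2U^2})^N}m\le\frac{e^{3Na^2}}m=\frac{e^{L/2}}m\to0 .
$$
The null and the uniform mixture of alternatives therefore merge in total variation.

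An estimator cannot be within distance less than $L/(24N)$ of both parameter values. So under one of the two hypotheses it errs by at least this amount with probability at least $1/2-o(1)$. The supremum over fixed designs is at least this average over random designs, up to $o(1)$. □
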